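\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\boldsymbol{p}}
\newcommand{\rr}{\boldsymbol{\rho}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Sym}{Sym}

\title{On the kinetic limit of the Belavkin filtering equation\\ through instabilities and avalanches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ continuously measured finite-level quantum particles with mean-field interaction, without feedback, on times of order $N$. The measurement is assumed to be non-degenerate, and of non-demolition type for the mean-field equation. The natural kinetic model on this scale is a Lenard--Balescu equation, which is defined only at linearly stable states and can break down in finite time. We describe the limit of the populations for all times, for arbitrary initial states, and with no stability or smallness assumption. Every subsequential limit is stable at almost every time, solves the Lenard--Balescu equation on an open set of times of full measure, and satisfies an $H$-theorem. Its jumps are avalanches, made of orbits of the averaged mean-field equation and of motions through states with an undamped mode. For independently and identically prepared qubits, the limit is unique and deterministic, and we identify it. In one example, a positive fraction of the qubits flips abruptly after a delay proportional to $N$. For three-level particles, we show that the limit can be random.

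\textit{Keywords:} Quantum filtering, Mean-field Belavkin equation, Quantum state reduction, Lenard--Balescu equation, Loss of stability, Avalanches.
\end{abstract}

\section{Introduction}

Kinetic theory describes $N$ classical particles with mean-field (MF) forces on two time scales. Times of order one are governed by the Vlasov equation, which has a continuum of stationary states. On times of order $N$, the system is expected to drift among these states according to the Lenard--Balescu (LB) equation. This prediction makes sense only while the current state is linearly stable, and the drift need not preserve stability, see \cite{chavanis}. The rigorous works \cite{DSR,DLB,lebihan} treat shorter times or simplified dynamics, and do not address the loss of stability. Three questions arise. Can the system linger at states that are not stable? What replaces the LB equation when it breaks down? Is the continuation deterministic?

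The same questions appear for continuously observed quantum particles. Their MF theory was founded by Kolokoltsov \cite{kol1,kol2}. Chalal, Amini and Guo \cite{CAG} proved that the MF Belavkin equation is well posed under imperfect detection. They observed quantum state reduction in simulations and left the long-time behavior open. Propagation of chaos on bounded time intervals is now known for mixed states and every efficiency \cite{guo}, and state reduction has been proved for the MF equation with Ising coupling \cite{CAAL}. Under a non-demolition measurement, the MF equation predicts that nothing happens after the reduction. The $N$-particle system keeps evolving, however, whenever the pair interaction does not commute with the measured observables. Relaxation times proportional to $N$ are reported for a related spin model in \cite{mu}.

We answer the three questions for this quantum system. Theorem \ref{thm:main} shows that the system stabilizes itself: whatever the initial state and the strength of the interaction, the limiting populations are stable at almost every time. They follow the LB equation on an open set of times of full measure, and they can jump only along curves that we call avalanches. For identically prepared qubits, Theorem \ref{thm:qubit} shows that these rules determine a unique path, including after the breakdown of the LB equation. Theorem \ref{thm:random} gives a three-level system, started from an unstable product state, whose limit is random. We know of no earlier theorem that follows a particle system through a breakdown of its LB equation.

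The closest rigorous work on filters is \cite{benoist}, where strong measurement of a system of fixed dimension produces a Markov jump process. As there, we use the Meyer--Zheng topology. Several other ideas are borrowed. Quantum states are encoded by an informationally complete measurement as in \cite{CFS}. Near a stable state we use the limit map of the fast flow, following Katzenberger \cite{katz}. The Lyapunov function for state reduction comes from \cite{LAM}. The duality between Lyapunov functions and occupation measures is classical in optimal control \cite{vinter}, and resolving jumps by fast orbits is familiar from rate-independent systems \cite{MRS}.

\subsection{Preliminaries}
Fix $d\ge2$. Let $E_{ab}$ be the $d\times d$ matrix units, $P_a:=E_{aa}$, and let $|\cdot|$ be the Hilbert--Schmidt norm. We write $S_d$ for the density matrices and $\mathcal P$ for the diagonal ones. For $p\in\mathcal P$, set $\Ent(p):=-\sum_ap_a\log p_a$.

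A Hermitian matrix of trace one is always decomposed as $m=p+y$, where $p$ is diagonal and $y$ lies in the real space $\mathcal Y$ of Hermitian matrices with zero diagonal. The indices $\alpha=(a,b)$ and $\beta=(a',b')$ run over the set $\mathcal I$ of ordered pairs of distinct levels. We regard $y=\sum_\alpha y_\alpha E_\alpha$ also as a column vector of $\mathbb C^{\mathcal I}$, the complexification of $\mathcal Y$. Let $\Sym$ be the real span of the $\mathcal I\times\mathcal I$ matrices $yy^\dag$, $y\in\mathcal Y$. A matrix $X\in\Sym$ is positive semidefinite as soon as $v^\dag Xv\ge0$ for all $v\in\mathcal Y$.

The constants $c,C>0$ may depend on the model and on the test functions in use. They never depend on $N$ or on the initial state.

\section{Quantum filtering and state reduction}

Consider one particle with Hamiltonian $H$, on which a self-adjoint observable $L$ is measured with efficiency $\eta\in(0,1]$. Its state conditioned on the record solves the Belavkin equation \cite{BvHJ}
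\[
\dd\rho_t=\Big(-\iu[H,\rho_t]-\tfrac12[L,[L,\rho_t]]\Big)\dd t+\sqrt\eta\,\big(L\rho_t+\rho_tL-2\tr(L\rho_t)\rho_t\big)\dd W_t,
\]
where $W$ is a Wiener process. Suppose that $L=\sum_a\ell_aP_a$ has distinct eigenvalues and that $H$ is diagonal. The measurement is then called non-demolition, and $\rho_t$ converges to one of the $P_a$. This is quantum state reduction, see e.g.\ \cite{LAM}.

\section{$N$-quantum particle system and kinetic limit}

\subsection{Belavkin equation for the $N$-particle system}
Let $A$ be a self-adjoint operator on $\mathbb C^d\otimes\mathbb C^d$ that commutes with the exchange of the factors, and set $A^m:=\tr_2(A(I\otimes m))$. Subscripts indicate the particles on which an operator acts. The conditional state of $N$ particles solves
\begin{align}
\dd\rr^N_t&=\mathcal L_N\rr^N_t\,\dd t+\sqrt\eta\sum_j\big(L_j\rr_t^N+\rr_t^NL_j-2\tr(L_j\rr_t^N)\rr_t^N\big)\dd W^j_t,\label{eq:N}\\
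\mathcal L_N\rr&:=-\iu\Big[\sum_jH_j+\frac1N\sum_{i<j}A_{ij},\rr\Big]-\frac12\sum_j[L_j,[L_j,\rr]],\nonumber
\end{align}
with independent Wiener processes $W^j$. This is the model of \cite{CAG} without control, and it is well posed \cite{MvH}. Throughout the paper we assume:

\smallskip
\noindent\textbf{(ND)} $L=\sum_a\ell_aP_a$ with distinct real $\ell_a$, $H$ is diagonal, and $A^p$ is diagonal whenever $p$ is.
\smallskip

\noindent This holds for the photon exchange model of \cite{CAG}, and for every XYZ interaction between qubits when $H$ and $L\ne0$ are multiples of $\sigma_z$. It does not require $A$ to commute with $L\otimes I$.

Let $\rho^j_t$ be the reduced state of particle $j$. We study the populations on the kinetic time scale,
\[
\pp^N_\tau:=\text{diagonal part of }\frac1N\sum_{j=1}^N\rho^j_{N\tau},\qquad\tau\ge0 .
\]

\subsection{Mean-field limit}
The mean of the MF Belavkin equation solves
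\begin{equation}\label{eq:MF}
\frac{\dd m}{\dd t}=\Phi(m):=-\iu[H+A^m,m]-\tfrac12[L,[L,m]].
\end{equation}
By (ND), $A$ is the sum of a diagonal operator and of $A^{\rm o}=\sum_{\alpha,\beta}K_{\alpha\beta}E_\alpha\otimes E_\beta^\dag$, with $K=K^\dag$. Introduce the diagonal $\mathcal I\times\mathcal I$ matrices
\begin{gather*}
\Gamma_\alpha=\tfrac12(\ell_a-\ell_b)^2,\qquad\Omega_\alpha=(H+A^p)_{aa}-(H+A^p)_{bb},\\
\Delta_\alpha=p_b-p_a,\qquad(R_\theta)_\alpha=(1-\theta)p_a+\theta p_b\quad(0\le\theta\le1).
\end{gather*}
Since $A^y=Ky$, equation \eqref{eq:MF} reads
\begin{equation}\label{eq:py}
\frac{\dd p}{\dd t}=B(yy^\dag),\qquad\frac{\dd y}{\dd t}=M(p)y+O(|y|^2),\qquad M:=-\Gamma-\iu\Omega-\iu\Delta K.
\end{equation}
Here $B(X)$ is the diagonal matrix defined by $\tr(fB(X))=\sum_\alpha(f_a-f_b)\operatorname{Im}(KX)_{\alpha\alpha}$ for real diagonal $f$. Every diagonal state is thus stationary. We call $p$ \emph{stable} if all eigenvalues of $M(p)$ have negative real part.

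Let $\varphi$ be smooth with $\varphi''\ge\kappa\ge0$. Computing in an eigenbasis of $m$, with eigenvalues $\lambda_i$, we find
\begin{equation}\label{eq:convex}
\Phi\cdot\nabla\tr\varphi(m)=-\frac12\sum_{i,j}|L_{ij}|^2\big(\varphi'(\lambda_i)-\varphi'(\lambda_j)\big)(\lambda_i-\lambda_j)\le-\kappa\,y^\dag\Gamma y.
\end{equation}
For the purity $|m|^2$ there is equality: $\Phi\cdot\nabla|m|^2=-2y^\dag\Gamma y$.

\subsection{Lenard--Balescu equation and avalanches}
Write $-\iu[A,p\otimes p]=\sum\Lambda_{\alpha\beta}E_\alpha\otimes E_\beta^\dag$. Then $\Lambda\in\Sym$ and $\Lambda_{\alpha\beta}=-\iu K_{\alpha\beta}(p_bp_{a'}-p_ap_{b'})$. Comparing entries gives
\begin{equation}\label{eq:R}
MR_\theta+R_\theta M^\dag+2\Gamma R_\theta=\Lambda .
\end{equation}
For stable $p$, let $G\in\Sym$ be the solution of $MG+GM^\dag+\Lambda=0$. The LB equation of the model is
\begin{equation}\label{eq:LB}
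\frac{\dd p}{\dd\tau}=Q(p):=B(G).
\end{equation}
The field $Q$ is rational and traceless. By \eqref{eq:R}, the matrices $X_\theta:=G+R_\theta$ satisfy
\begin{equation}\label{eq:X}
MX_\theta+X_\theta M^\dag+2\Gamma R_\theta=0,\qquad Q=B(X_\theta).
\end{equation}
Hence $X_\theta\ge0$ for stable $p\in\mathcal P$, and $X_\theta>0$ if moreover $p>0$.

\begin{remark}
The name is justified by the following form of $Q$, which is not used below. Put $\delta_\alpha(\omega)=\pi^{-1}\Gamma_\alpha/(\Gamma_\alpha^2+(\omega-\Omega_\alpha)^2)$, and let $K(\omega)=K(I-\Delta(\omega-\Omega+\iu\Gamma)^{-1}K)^{-1}$ be the screened interaction. Then
\[
\tr(fQ)=\pi\sum_{\alpha,\beta}(f_a-f_b)(p_bp_{a'}-p_ap_{b'})\int_{\mathbb R}|K_{\alpha\beta}(\omega)|^2\delta_\alpha(\omega)\delta_\beta(\omega)\,\dd\omega .
\]
Indeed, \eqref{eq:X} gives $G=\iu\int_0^\infty e^{tM}(X_0KR_1-X_1KR_0)e^{-t(\Gamma-\iu\Omega)}\dd t$. One concludes by Plancherel's identity, since $e^{tM}X_\theta$, extended to $t<0$ by taking adjoints, has Fourier transform $2(M+\iu\omega)^{-1}\Gamma R_\theta(M^\dag-\iu\omega)^{-1}$.
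\end{remark}

\begin{definition}
An \emph{avalanche} from $m^-$ to $m^+$ is a continuous path $m_s=p_s+y_s$ in $S_d$, $0\le s\le\bar s$, joining $m^-$ to $m^+$, such that $|m_s|^2=|m^-|^2-s$, the path $p_s$ is Lipschitz, and:
\begin{itemize}
\item[(A1)] where $y_s\ne0$, one has $\dd m/\dd s=\Phi(m)/(2y^\dag\Gamma y)$;
\item[(A2)] for almost every $s$ with $y_s=0$, one has $\dd p/\dd s=B(X)$ for some $X\ge0$ with $2\tr(\Gamma X)=1$ and $M(p_s)X+XM(p_s)^\dag=0$.
\end{itemize}
The trivial case $\bar s=0$ is allowed.
\end{definition}

Between consecutive zeros of $y$, an avalanche is a heteroclinic orbit of \eqref{eq:MF}, parametrized by the loss of purity. In (A2), the range of $X$ is invariant under $M$, and $M$ is skew-adjoint there for the metric $X^{-1}$. So (A2) is possible only where $M$ has an eigenvalue on the imaginary axis.

\section{Main result}

\begin{theorem}[kinetic limit for all times]\label{thm:main}
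Assume (ND), and let the initial states $\rr^N_0$ be arbitrary. For all $j$, $N$ and $T$,
\begin{equation}\label{eq:red}
\int_0^T\E\min_a|\rho^j_{N\tau}-P_a|\,\dd\tau\le C(1+T)N^{-1/2}.
\end{equation}
Every subsequence of $(\pp^N)$ has a further subsequence that converges in law in $L^1_{\rm loc}([0,\infty))$. Every limit is a c\`adl\`ag $\mathcal P$-valued process $\pp$ that almost surely has the following properties.
\begin{itemize}
\item[(i)] $\pp_\tau$ is stable for almost every $\tau$.
\item[(ii)] The set $\{\tau>0:\pp_{\tau-}\text{ is stable}\}$ is open and has full measure. On this set, $\pp$ is $C^1$ and solves \eqref{eq:LB}.
\item[(iii)] For every $\tau>0$ there is an avalanche from $\pp_{\tau-}$ to $\pp_\tau$. If $\rr_0^N=\rho_0^{\otimes N}$, there is also one from $\rho_0$ to $\pp_0$.
\item[(iv)] $\pp$ has locally bounded variation, $[A,\pp_\tau\otimes\pp_\tau]\to0$ as $\tau\to\infty$, and for $\sigma<\tau$,
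\[
\Ent(\pp_\tau)-\Ent(\pp_\sigma)\ge c\int_\sigma^\tau\big|[A,\pp_r\otimes\pp_r]\big|^2\dd r .
\]
\end{itemize}
\end{theorem}

By \eqref{eq:red}, at most times $\pp^N$ is close to the empirical measure of the levels onto which the particles have been reduced. Note that $\pp_0$ is a right limit, and may differ from $\lim\pp^N_0$.

\begin{IEEEproof}
We use three lemmas, which are stated and proved afterwards.

\paragraph{A classical representation}
Fix positive matrices $\Pi_1,\dots,\Pi_{d^2}$ that sum to $I$ and form a basis of the Hermitian matrices. Suitable small perturbations of $I/d^2$ will do. The dual basis $(\Theta_u)$ consists of matrices of trace one, and its convex hull $\mathcal K$ contains $S_d$. For $\mathbf u=(u_1,\dots,u_N)$ and a function $F$ on $\mathcal K$, set
\[
\mu(\mathbf u):=\frac1N\sum_j\Theta_{u_j},\qquad\Op(F):=\sum_{\mathbf u}F(\mu(\mathbf u))\,\Pi_{u_1}\otimes\dots\otimes\Pi_{u_N},\qquad\av F_t:=\tr\big(\Op(F)\rr^N_t\big).
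\]
Thus $\av\cdot_t$ is a random probability measure on $\mathcal K$, with mean $N^{-1}\sum_j\rho^j_t$. Lemma \ref{lem:calc} provides a second-order differential operator $\mathcal G$ such that, for smooth $F$,
\begin{equation}\label{eq:mart}
\av F_{N\tau}-\int_0^\tau\big\langle N\Phi\cdot\nabla F+\mathcal GF+O(N^{-1})\big\rangle_{N\sigma}\dd\sigma\quad\text{is a martingale.}
\end{equation}

Let $\mathcal T$ be the algebra of smooth real functions with no term linear in $y$, that is,
\[
F(p+y)=F(p)+y^\dag F''(p)y+O(|y|^3),\qquad F''(p)\in\Sym.
\]
For $F\in\mathcal T$, equation \eqref{eq:py} gives
\begin{equation}\label{eq:dot}
\Phi\cdot\nabla F=\dot F(p,yy^\dag)+O(|y|^3),\qquad\dot F(p,X):=B(X)\cdot\nabla F(p)+\tr\big(F''(MX+XM^\dag)\big).
\end{equation}
Let $\Sigma(p):=\sum_u\tr(\Pi_up)\,y_uy_u^\dag$, where $y_u$ is the off-diagonal part of $\Theta_u$. Lemma \ref{lem:calc} also shows that
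\begin{equation}\label{eq:G}
\mathcal GF(p)=\tr(F''\Lambda)-\dot F(p,\Sigma(p)),\qquad F\in\mathcal T,\quad p\in\mathcal P.
\end{equation}
In particular, the chain rule $\mathcal G(\psi(F))=\psi'(F)\,\mathcal GF$ holds on $\mathcal P$ for $F\in\mathcal T$.

\paragraph{Compactness}
Taking $F=|m|^2$ in \eqref{eq:mart}, we obtain
\begin{equation}\label{eq:y}
N\int_0^T\E\av{|y|^2}_{N\tau}\dd\tau\le C(1+T).
\end{equation}
From this, Lemma \ref{lem:red} deduces \eqref{eq:red} and
\begin{equation}\label{eq:conc}
\int_0^T\E\av{|m-\pp^N_\tau|^2}_{N\tau}\dd\tau\le C(1+T)N^{-1/2}.
\end{equation}
Next take $F=p_a$. By \eqref{eq:py} and \eqref{eq:y}, the drift of $\pp^N$ has expected total variation at most $C(1+T)$ on $[0,T]$. By \cite[Theorem 4]{MZ}, uniformly bounded semimartingales whose drifts have bounded expected total variation admit a subsequence that converges in law, for convergence in Lebesgue measure, to a c\`adl\`ag process. Applying this to $e^{-\tau}\pp^N_\tau$ proves the compactness statement.

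Fix a convergent subsequence. Using Skorokhod's representation and \eqref{eq:conc}, and extracting again, we obtain a set of \emph{good times} of full measure. At good times $\E\av{|m-\pp_\tau^N|}_{N\tau}\to0$, and the values of $\pp^N$ converge in law jointly with the path.

\paragraph{A pathwise inequality}
Let $\mathcal C:=\{\Psi\in\mathcal T:\Phi\cdot\nabla\Psi\le0\text{ on }\mathcal K\}$. We claim that almost surely, for all $\Psi\in\mathcal C$,
\begin{equation}\label{eq:key}
Z_\tau:=\Psi(\pp_\tau)-\int_0^\tau\mathcal G\Psi(\pp_\sigma)\,\dd\sigma\quad\text{is nonincreasing.}
\end{equation}
Since $\mathcal C$ is separable in $C^2(\mathcal K)$, we may fix $\Psi$. Let $\psi$ be smooth and nondecreasing, and put $a_\tau:=\int_0^\tau\mathcal G\Psi(\pp^N_\sigma)\dd\sigma$. By \eqref{eq:mart}, the process $\av{\psi(\Psi-a_\tau)}_{N\tau}$ has drift
\[
\big\langle N\psi'\,\Phi\cdot\nabla\Psi\big\rangle_{N\tau}+\big\langle\mathcal G(\psi(\Psi-a_\tau))-\psi'(\Psi-a_\tau)\,\mathcal G\Psi(\pp^N_\tau)\big\rangle_{N\tau}+O(N^{-1}).
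\]
The first term is nonpositive. The function in the second bracket is Lipschitz, and it vanishes at $m=\pp^N_\tau$ by the chain rule. Its contribution therefore tends to zero by \eqref{eq:conc}. For good $\sigma<\tau$ and bounded continuous $g\ge0$, we get
\[
\E\big[(\psi(Z_\tau)-\psi(Z_\sigma))\,g(Z_\sigma)\big]\le0 .
\]
Choose $\psi$ vanishing exactly on $(-\infty,r]$ and $g$ vanishing exactly on $[r,\infty)$. Then $\mathbb P(Z_\sigma<r<Z_\tau)=0$ for every $r$. So $Z_\tau\le Z_\sigma$ almost surely, and right continuity gives \eqref{eq:key}.

If $\rr^N_0=\rho_0^{\otimes N}$, then $\av\cdot_0\to\delta_{\rho_0}$ by the law of large numbers. The same computation, started at time zero, gives $\E\psi(Z_\tau)\le\psi(\Psi(\rho_0))$. In this case we set $\pp_{0-}:=\rho_0$. Almost surely, whenever $\pp_{\tau-}$ is defined,
\begin{equation}\label{eq:order}
\Psi(\pp_\tau)\le\Psi(\pp_{\tau-})\qquad\text{for all }\Psi\in\mathcal C.
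\end{equation}

\paragraph{Stability at almost every time}
Fix $T$. By \eqref{eq:conc}, the measures $\nu^N:=\int_0^T\E\av\cdot_{N\tau}\dd\tau$ converge to $\nu:=\int_0^T\mathrm{Law}(\pp_\tau)\dd\tau$. By \eqref{eq:y}, along a subsequence, $Nyy^\dag\nu^N$ converges to a finite positive $\Sym$-valued measure $\mathfrak c$ on $\mathcal K$. Let $\mathfrak c_0$ be its restriction to $\{y=0\}$.

Take $\zeta=\zeta_0(p)\chi(|y|/\delta)$, where $\zeta_0,\chi\ge0$ are smooth, $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. For $\Xi\in\Sym$, the function $F=\zeta\,y^\dag\Xi y$ belongs to $\mathcal T$ and is $O(\delta^2)$. Uniformly in $\delta\le1$,
\[
\Phi\cdot\nabla F=\zeta\tr\big(\Xi(Myy^\dag+yy^\dag M^\dag)\big)+|y|^2\,O\big(\delta+\mathbf 1_{\{\delta\le|y|\le2\delta\}}\big).
\]
Take expectations in \eqref{eq:mart}, let $N\to\infty$, and then let $\delta\to0$. The $\mathfrak c$-mass of $\{\delta\le|y|\le2\delta\}$ tends to zero. With \eqref{eq:G}, we obtain
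\[
M\mathfrak c_0+\mathfrak c_0M^\dag+(\Lambda-M\Sigma-\Sigma M^\dag)\,\nu=0 .
\]
On the other hand, the operator in Lemma \ref{lem:calc}(c) is positive for $F=\zeta$. The same two limits give
\[
\mathfrak c_0+(R_{1/2}-\Sigma)\,\nu\ge0 .
\]
Let $X(p)\ge0$ be the density of the part of this last measure that is absolutely continuous with respect to $\nu$. By \eqref{eq:R}, for $\nu$-almost every $p$,
\[
MX+XM^\dag+2\Gamma R_{1/2}=0 .
\]
Suppose that $M^\dag v=\lambda v$ with $v\ne0$ and $\operatorname{Re}\lambda\ge0$. Then $\operatorname{Re}\lambda\;v^\dag Xv+v^\dag\Gamma R_{1/2}v=0$, so $R_{1/2}v=0$. Since $|\Delta_\alpha|\le2(R_{1/2})_\alpha$, also $\Delta v=0$. Hence $\lambda v=(-\Gamma+\iu\Omega)v$, which forces $\operatorname{Re}\lambda<0$, a contradiction. So $\nu$-almost every $p$ is stable, and (i) follows from Fubini's theorem.

\paragraph{The Lenard--Balescu equation}
Let $p_*$ be stable. Set $\mathcal W(y):=y^\dag\Xi y$, where $M(p_*)^\dag\Xi+\Xi M(p_*)=-I$. Extend the polynomial equation \eqref{eq:MF} to complex matrices. Near $p_*$ we have $\dd\mathcal W/\dd t\le-|y|^2/2$ and $|\dd p/\dd t|\le C|y|^2$. Solutions starting in a smaller complex neighborhood therefore stay near $p_*$ and converge uniformly. Their limit $\pi(m)=p+O(|y|^2)$ is holomorphic and constant along orbits.

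Let $f\ge0$ be smooth and supported close to $p_*$. Let $\chi\ge0$ be smooth and nonincreasing on $[0,\infty)$, equal to one near $0$, with small support. Then $\Psi:=-f(\pi)\chi(\mathcal W)$, extended by zero, belongs to $\mathcal C$. Near $\{y=0\}$ we have $\Phi\cdot\nabla\Psi=0$, so $\dot\Psi(p,\cdot)=0$ on $\Sym$. By \eqref{eq:G} and \eqref{eq:dot},
\[
\mathcal G\Psi(p)=-\tr\big(\Psi''(MG+GM^\dag)\big)=B(G)\cdot\nabla\Psi(p)=-Q\cdot\nabla f(p).
\]
By \eqref{eq:key}, $f(\pp_\tau)-\int_0^\tau Q\cdot\nabla f(\pp_\sigma)\dd\sigma$ is nondecreasing.

Suppose that $\pp_{\tau_0-}=p_*$. Choosing $f$ with a strict maximum at $p_*$ shows that $\pp_{\tau_0}=p_*$. So $\pp$ is close to $p_*$ on a neighborhood of $\tau_0$. Choosing $f=2\pm p_a$ near $p_*$ shows that $\pp_\tau-\int_{\tau_0}^\tau Q(\pp_\sigma)\dd\sigma$ is constant there. Since $\pp$ has at most countably many jumps, (ii) follows from (i).

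\paragraph{Avalanches}
In view of \eqref{eq:order}, it suffices to construct an avalanche between two states $m^-,m^+\in S_d$ such that $\Psi(m^+)\le\Psi(m^-)$ for all $\Psi\in\mathcal C$. Put $s(m):=|m^-|^2-|m|^2$ and $\bar s:=s(m^+)\ge0$. Let $\widehat{\mathcal K}$ be the closure of
\[
\big\{\big(m,\;yy^\dag/(2y^\dag\Gamma y)\big):m\in\mathcal K,\ y\ne0\big\},
\]
which is compact. For $F\in\mathcal T$, the function $\Phi\cdot\nabla F/(2y^\dag\Gamma y)$ extends continuously to $\widehat{\mathcal K}$. By \eqref{eq:dot} its value at $(p,X)$ is $\dot F(p,X)$, so we denote it by $\dot F$. The map $F\mapsto\dot F$ obeys the chain rule, and $\dot s=1$.

For every $F\in\mathcal T$ we have $F-(\max\dot F)s\in\mathcal C$. Hence $F(m^+)-F(m^-)\le\bar s\max\dot F$. So $\dot F\mapsto F(m^+)-F(m^-)$ is a well-defined linear form on a subspace of $C(\widehat{\mathcal K})$, dominated by $\bar s\max$. The Hahn--Banach and Riesz theorems give a positive measure $\lambda$ on $\widehat{\mathcal K}$ with
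\begin{equation}\label{eq:current}
F(m^+)-F(m^-)=\int\dot F\,\dd\lambda,\qquad F\in\mathcal T.
\end{equation}
Testing with functions of $s$ shows that the image of $\lambda$ under $s$ is Lebesgue measure on $[0,\bar s]$. Next test with $(\bar s-s)\tr\varphi(m)$, where $\varphi\ge0$ is smooth, convex and vanishes exactly on $[0,\infty)$. By \eqref{eq:convex} we get $\int\tr\varphi(m)\,\dd\lambda\le0$, so $m\in S_d$ holds $\lambda$-almost everywhere.

The map $e(m):=(p,\,yy^\dag,\,y\otimes y\otimes y)$ is injective, is an immersion where $y\ne0$, and has its real coordinates in $\mathcal T$. If $\bar s=0$, then \eqref{eq:current} gives $m^+=m^-$. Otherwise, write the image of $\lambda$ under $(s,e)$ as $\dd s\otimes\lambda_s$, and test \eqref{eq:current} with smooth functions of $(s,e)$. We find that the probability measures $\lambda_s$ solve the continuity equation from $\delta_{e(m^-)}$ to $\delta_{e(m^+)}$. The velocity is the conditional mean of $\dot e$ given $(s,e)$, and it is bounded. Where $y\neq0$, it equals $\Phi\cdot\nabla e/(2y^\dag\Gamma y)$. Where $y=0$, it equals $(B(X),\,MX+XM^\dag,\,0)$ for some $X\ge0$ with $2\tr(\Gamma X)=1$.

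By the superposition principle \cite[Lemma 8.1.2 and Theorem 8.2.1]{AGS}, such a solution is the family of time marginals of a probability measure on absolutely continuous integral curves of the velocity. Almost every curve has the form $e(m_s)$, where $m_s\in S_d$ joins $m^-$ to $m^+$ and $s(m_s)=s$. Fix one of them. It is Lipschitz and satisfies (A1). The derivative of the Lipschitz function $y_sy_s^\dag$ vanishes almost everywhere on its zero set, which gives (A2). This proves (iii).

\paragraph{Entropy}
For $\Psi\in\mathcal C$, the function $\Psi(\pp_\tau)-C\tau$ is nonincreasing by \eqref{eq:key}. Its derivative is given almost everywhere by (ii). Therefore
\begin{equation}\label{eq:chain}
\Psi(\pp_\tau)-\Psi(\pp_\sigma)\le\int_\sigma^\tau Q\cdot\nabla\Psi(\pp_r)\,\dd r .
\end{equation}
For $\eps\in(0,1)$, choose a smooth $\varphi_\eps$ with $\varphi_\eps''\ge1/2$ that equals $(x+\eps)\log(x+\eps)$ on $[0,1]$. By \eqref{eq:convex} and \eqref{eq:py}, $\tr\varphi_\eps(m)+\kappa p_a$ belongs to $\mathcal C$ for all small $|\kappa|$, uniformly in $\eps$. We insert it in \eqref{eq:chain}, use Lemma \ref{lem:ent}, and let $\eps\to0$. For $\kappa=0$, Fatou's lemma gives the inequality in (iv). Small values of $\kappa$ of both signs give
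\[
c\,|\pp_\tau-\pp_\sigma|\le\Ent(\pp_\tau)-\Ent(\pp_\sigma)+C(\tau-\sigma).
\]
As $\Ent(\pp_\tau)$ is monotone and bounded, $\pp$ has locally bounded variation and $\limsup_{\tau\to\infty}\sup_{0\le r\le h}|\pp_{\tau+r}-\pp_\tau|\le Ch$. Since $|[A,\pp_\tau\otimes\pp_\tau]|^2$ is integrable on $[0,\infty)$, it tends to zero.
\end{IEEEproof}

We now give the three lemmas.

\begin{lemma}\label{lem:calc}
There is a second-order differential operator $\mathcal G$, with polynomial coefficients independent of $N$, such that the following hold for smooth $F$. The remainders are controlled by $\|F\|_{C^3(\mathcal K)}$.
\begin{itemize}
\item[(a)] $\mathcal L_N^*\Op(F)=\Op\big(\Phi\cdot\nabla F+N^{-1}\mathcal GF+O(N^{-2})\big)$.
\item[(b)] Formula \eqref{eq:G} holds.
\item[(c)] For $v\in\mathcal Y$ and $\xi(m):=\tr(vm)$,
\[
N\Op(\xi)\Op(F)\Op(\xi)=\Op\Big(F\;v^\dag\big(Nyy^\dag-\Sigma+R_{1/2}\big)v+O(|y|+N^{-1})\Big).
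\]
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Write $\Theta_{\mathbf u}$ and $\Pi_{\mathbf u}$ for the tensor products. Every operator $Y$ equals $\sum_{\mathbf u}\tr(Y\Theta_{\mathbf u})\Pi_{\mathbf u}$, and $\tr(\Op(F)\Theta_{\mathbf u})=F(\mu(\mathbf u))$.

(a) Expand
\[
\mathcal L_1\Theta_u=\sum_kc(u;k)\Theta_k,\qquad-\iu[A,\Theta_u\otimes\Theta_{u'}]=\sum_{k,k'}c(u,u';k,k')\,\Theta_k\otimes\Theta_{k'}.
\]
The coefficients are real. Taking traces shows that they sum to zero over $k$, respectively over $(k,k')$. With $\mu=\mu(\mathbf u)$,
\begin{align*}
\tr\big(\Op(F)\mathcal L_N\Theta_{\mathbf u}\big)&=\sum_j\sum_kc(u_j;k)\,F\Big(\mu+\frac{\Theta_k-\Theta_{u_j}}N\Big)\\
&\quad+\frac1N\sum_{i<j}\sum_{k,k'}c(u_i,u_j;k,k')\,F\Big(\mu+\frac{\Theta_k+\Theta_{k'}-\Theta_{u_i}-\Theta_{u_j}}N\Big).
\end{align*}
Expand $F$ to second order, and note that exactly $N\tr(\Pi_u\mu)$ of the $u_j$ equal $u$. The terms $F(\mu)$ cancel. The leading term is $(\mathcal L_1\mu-\iu[A^\mu,\mu])\cdot\nabla F=\Phi\cdot\nabla F$. The terms of order $1/N$ define $\mathcal G$, and the rest is $O(N^{-2})$.

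(b) We compute the limit of $N\tr(\Op(F)\mathcal L_Np^{\otimes N})$ in two ways. In the state $p^{\otimes N}$, the $\Theta_{u_j}$ are independent with mean $p$, and $N\av{yy^\dag}=\Sigma(p)$. By (a) and \eqref{eq:dot}, the limit is $\dot F(p,\Sigma(p))+\mathcal GF(p)$.

On the other hand, $N\mathcal L_Np^{\otimes N}=\sum_{i<j}\mathsf S_{ij}\otimes p^{\otimes(N-2)}$, where
\[
\mathsf S:=-\iu[A,p\otimes p]=\sum_{k,k'}s_{kk'}\Theta_k\otimes\Theta_{k'}.
\]
Both partial traces of $\mathsf S$ vanish, so $(s_{kk'})$ has zero row and column sums. In the Taylor expansion of $F$ with respect to particles $i$ and $j$, the first surviving term is thus the mixed one of second order. Each pair contributes $N^{-2}(\nabla^2F(p)[\mathsf S]+o(1))=N^{-2}(2\tr(F''\Lambda)+o(1))$. The limit is therefore also $\tr(F''\Lambda)$.

(c) We must evaluate $N^{-1}\sum_{i,j}\tr(\Op(F)v_i\Theta_{\mathbf u}v_j)$. Put $\xi_j:=\xi(\Theta_{u_j})$. Expanding as in (a), the term with $i\neq j$ is
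\[
\xi_i\xi_jF(\mu)+N^{-1}(\xi_jr_i+\xi_i\bar r_j)+O(N^{-2}),\qquad r_i:=(v\Theta_{u_i}-\xi_i\Theta_{u_i})\cdot\nabla F(\mu).
\]
The term with $i=j$ is $\tr(v^2\Theta_{u_j})F(\mu)+O(N^{-1})$. As $N^{-1}\sum_j\xi_j=\xi(\mu)=O(|y|)$, the total is
\[
F(\mu)\Big(N\xi(\mu)^2-\sum_u\tr(\Pi_u\mu)\,\xi(\Theta_u)^2+\tr(v^2\mu)\Big)+O(|y|+N^{-1}).
\]
Replacing $\mu$ by its diagonal part in the last two terms of the bracket costs $O(|y|)$, and turns them into $v^\dag(R_{1/2}-\Sigma)v$.
\end{IEEEproof}

\begin{lemma}\label{lem:red}
Estimate \eqref{eq:y} implies \eqref{eq:red} and \eqref{eq:conc}.
\end{lemma}

\begin{IEEEproof}
For affine functions $f,g$ we have $\Op(fg)=\Op(f)\Op(g)+O(N^{-1})$ in operator norm, because the two sides differ only in their $N$ one-particle terms.

Fix $j$ and let $q_a:=\tr(P_a\rho^j_t)$. The drift of $q_a$ is $\tr(\iu[Y,(P_a)_j]\rr^N_t)$, where
\[
Y:=\frac1N\sum_{k\ne j}A^{\rm o}_{jk}=\sum_{\alpha,\beta}K_{\alpha\beta}(E_\alpha)_j\Op(y_\beta)+O(N^{-1}).
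\]
By the Cauchy--Schwarz inequality, this drift is at most $C\sqrt{q_a}\,(\av{|y|^2}_t+N^{-1})^{1/2}$ in absolute value. The coefficient of $\dd W^j$ in $\dd q_a$ is $2\sqrt\eta\,q_a(\ell_a-\tr(L\rho^j_t))$.

Apply It\^o's formula to $V:=\sqrt{(q_a+\eps)(q_b+\eps)}$, $a\ne b$. The second-order term is
\[
-\frac V8\Big(\frac{\dd q_a}{q_a+\eps}-\frac{\dd q_b}{q_b+\eps}\Big)^2 .
\]
Each $W^k$ contributes to it with a nonpositive sign, and we keep only $k=j$. Taking expectations and letting $\eps\to0$, we get
\[
\eta\Gamma_{(a,b)}\int_0^{NT}\E\sqrt{q_aq_b}\,\dd t\le1+C\int_0^{NT}\big(\E\av{|y|^2}_t+N^{-1}\big)^{1/2}\dd t\le C(1+T)\sqrt N .
\]
Positivity of $\rho^j_t$ gives $\min_a|\rho^j_t-P_a|\le C\sum_{a\ne b}\sqrt{q_aq_b}$, and \eqref{eq:red} follows.

The variance in the state $\rr^N_t$ is a convex function of the observable. Hence the variance of $\Op(p_a)=N^{-1}\sum_j(P_a)_j$ is at most the average over $j$ of $q_a(1-q_a)\le\sum_{b\ne a}\sqrt{q_aq_b}$. Together with \eqref{eq:y}, this gives \eqref{eq:conc}.
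\end{IEEEproof}

\begin{lemma}\label{lem:ent}
For stable $p\in\mathcal P$, let $I_\eps(p):=-\tr(Q(p)\log(p+\eps))$. With constants independent of $p$ and of $\eps\in(0,1)$,
\[
I_\eps(p)\ge c|Q(p)|-C,\qquad\liminf_{\eps\to0}I_\eps(p)\ge c\,\big|[A,p\otimes p]\big|^2 .
\]
\end{lemma}

\begin{IEEEproof}
Since $\Lambda_{\alpha\alpha}=0$, the diagonal of the equation for $G$ reads $\Delta_\alpha\operatorname{Im}(KG)_{\alpha\alpha}=\Gamma_\alpha G_{\alpha\alpha}$. Consequently
\[
I_\eps=\int_0^1\tr\big(\Gamma(R_\theta+\eps)^{-1}(X_\theta-R_\theta)\big)\dd\theta\ge c\tr X_{1/2}-\tr\Gamma .
\]
As $Q=B(X_{1/2})$ and $X_{1/2}\ge0$, the first bound follows.

Suppose that $p>0$, and set $Y_\theta:=R_\theta^{-1/2}X_\theta R_\theta^{-1/2}$. Multiply \eqref{eq:X} by $X_\theta^{-1}$ and take the trace. Since $\operatorname{Re}\tr M=-\tr\Gamma$, we get $\tr(\Gamma Y_\theta^{-1})=\tr\Gamma$. Therefore
\[
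I_0=\int_0^1\tr\big(\Gamma(Y_\theta+Y_\theta^{-1}-2I)\big)\dd\theta\ge c\min(|G|^2,1)\ge c|\Lambda|^2 .
\]
Here we used $|Y_\theta-I|\ge|G|$ and $|\Lambda|\le C\min(|G|,1)$.

For a general stable $p$, the state $p^\eps:=(p+\eps)/(1+d\eps)$ is positive, and it is stable for small $\eps$. As $Q$ is traceless and locally Lipschitz, $I_\eps(p)=I_0(p^\eps)+O(\eps|\log\eps|)$ for fixed $p$. This gives the second bound.
\end{IEEEproof}

\section{Applications}

\subsection{$N$ qubits: a unique continuation}
Let $d=2$ and $m=(I+x_1\sigma_x+x_2\sigma_y+z\sigma_z)/2$. We identify a diagonal state with its coordinate $z$. Under (ND), after a rotation about the third axis and up to a multiple of $I$,
\[
H+A^m=J_1x_1\sigma_x+J_2x_2\sigma_y+(h+J_3z)\sigma_z .
\]
Now $\Gamma$ is a scalar. With $a_i(z):=2h+2(J_3-J_i)z$ and $g:=J_1-J_2$, equation \eqref{eq:MF} becomes
\begin{equation}\label{eq:bloch}
x_1'=-\Gamma x_1-a_2x_2,\qquad x_2'=a_1x_1-\Gamma x_2,\qquad z'=2gx_1x_2 .
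\end{equation}
The state $z$ is stable exactly when $D(z):=\Gamma^2+a_1(z)a_2(z)>0$. The polynomial $D$ has degree at most two, and $D(0)>0$. In the coordinates $x=(x_1,x_2)$, the matrix $R_{1/2}$ is the identity, and the solution of \eqref{eq:X} has off-diagonal entry $-\Gamma gz/D$. So \eqref{eq:LB} is
\begin{equation}\label{eq:LB2}
\frac{\dd z}{\dd\tau}=-\frac{2\Gamma g^2z}{D(z)} .
\end{equation}
Let $\mathcal Z$ be the set of $z\in[-1,1]$ such that $D(\theta z)>0$ for all $\theta<1$ close to $1$. By separation of variables, exactly one solution of \eqref{eq:LB2} with $|z|$ nonincreasing issues from each point of $\mathcal Z$, even from a root of $D$. This is the solution meant below.

\begin{theorem}[qubits]\label{thm:qubit}
Let $d=2$ and assume (ND). Each $m\in S_2$ is joined by an avalanche to exactly one point $\mathfrak a(m)$ of $\mathcal Z$. If $\rr^N_0=\rho_0^{\otimes N}$, the whole sequence $\pp^N$ converges to a deterministic path $\pp_\tau=(I+z_\tau\sigma_z)/2$, and
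\[
\E\Big|\frac1N\sum_j\rho^j_{N\tau}-\pp_\tau\Big|^2\longrightarrow0
\]
at every continuity point $\tau>0$. The path starts from $z_0=\mathfrak a(\rho_0)$ and follows \eqref{eq:LB2}. If $D$ has no root strictly between $z_0$ and $0$, it does so forever. Otherwise it reaches the first such root $z_*$ at a finite time $T_*$, restarts from $z_{T_*}=\mathfrak a(z_*)$, and then follows \eqref{eq:LB2} forever.
\end{theorem}

\begin{IEEEproof}
Consider a limit given by Theorem \ref{thm:main}. By (iv), $|z_\tau|$ is nonincreasing. By (i) and right continuity, each $z_\tau$ is a limit of stable points $z$ with $|z|\le|z_\tau|$. Hence $z_\tau\in\mathcal Z$ for all $\tau\ge0$. Applying (iii) with $\rho_0=m$ shows that $\mathfrak a(m)$ exists. It is unique by Lemma \ref{lem:uniq} below. Thus $z_0=\mathfrak a(\rho_0)$ and $z_\tau=\mathfrak a(z_{\tau-})$.

Fix $\sigma\ge0$. For $\tau>\sigma$ close to $\sigma$, the point $z_{\tau-}$ is stable. This is clear if $z_\sigma$ is stable. Otherwise it follows from $z_\sigma\in\mathcal Z$, since monotonicity and (i) give $|z_{\tau-}|<|z_\sigma|$. By (ii), the path follows \eqref{eq:LB2} from $z_\sigma$ until its left limit is a root of $D$.

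If $D$ has a root strictly between $z_0$ and $0$, then $g\neq0$. Both roots, counted with multiplicity, then lie in this interval, because $D>0$ near its two ends. Since $\mathfrak a(z_*)\in\mathcal Z$ and $|\mathfrak a(z_*)|\le|z_*|$, no root lies strictly between $\mathfrak a(z_*)$ and $0$. This determines the path, so the whole sequence converges.

Finally, let $\Psi\in\mathcal C$. By \eqref{eq:mart}, the functions $\tau\mapsto\E\av\Psi_{N\tau}-C\tau$ are nonincreasing. By \eqref{eq:conc}, they converge in $L^1_{\rm loc}$ to $\Psi(\pp_\tau)-C\tau$, hence at every continuity point $\tau>0$. Each $F\in\mathcal T$ is the difference of $F+C|m|^2$ and $C|m|^2$, which both belong to $\mathcal C$ for large $C$. Take $F=|m-\pp_\tau|^2$ and apply Jensen's inequality.
\end{IEEEproof}

\begin{lemma}\label{lem:uniq}
For $d=2$, two avalanches with the same starting point have the same $z_s$ and $x_s\otimes x_s$ on their common interval. No nontrivial avalanche starts from a point of $\mathcal Z$.
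\end{lemma}

\begin{IEEEproof}
We say that a nonconstant orbit of \eqref{eq:bloch} \emph{leaves} $\bar z$ if it tends to the diagonal state $\bar z$ as $t\to-\infty$. The function $\mathcal W$ shows that no orbit leaves a stable point.

Let $D(\bar z)\le0$. Then $g\bar z\ne0$, and $a_1a_2<0$ near $\bar z$. The eigenvalues $\lambda_\pm=-\Gamma\pm\sqrt{-a_1a_2}$ are real, $\lambda_-<0$, and $\lambda_+$ has the sign of $-D$. The slope $w=x_2/x_1$ solves $w'=a_1+a_2w^2$ on the projective line. For frozen $z$, this equation has an attracting zero $w_+(z)$ and a repelling zero $w_-(z)$. They are finite and nonzero, and they are the eigendirections of $\lambda_\pm$.

\emph{Orbits leaving $\bar z$.} Along such an orbit, $w$ tends to $w_+(\bar z)$ or to $w_-(\bar z)$ as $t\to-\infty$. The second case is incompatible with $x\to0$. So $z'\ne0$ for very negative $t$, and $|z|<|\bar z|$ because the purity decreases. In the variable $r=|\bar z|-|z|$, with $u=x_1^2$,
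\[
\frac{\dd u}{\dd r}=U(r,w):=-\frac{\Gamma+a_2w}{|gw|},\qquad u\,\frac{\dd w}{\dd r}=V(r,w):=\frac{a_1+a_2w^2}{2|gw|}.
\]
Near $(0,w_+(\bar z))$, the functions $U$ and $V$ are smooth, and
\[
\partial_wV\le-k<0,\qquad V(r,w_+)=0,\qquad U(r,w_+)=\lambda_+/|gw_+|.
\]
Since $\lambda_+(\bar z)\ge0$, we have $\dd u/\dd r\ge-k/2$ for small $r$. The deviation $\delta:=|w-w_+(z)|$ satisfies $\dd\delta/\dd r\le-k\delta/u+C$. For $C'>2C/k$, the function $\delta-C'u$ therefore decreases wherever it is positive. As it tends to zero with $r$, we get $\delta\le C'u$. In particular, $\dd w/\dd r$ is bounded.

If $\bar z\in\mathcal Z$, then $\lambda_+<0$ for small $r>0$, so $\dd u/\dd r\le Cu$. This forces $u=0$. Hence no orbit leaves a point of $\mathcal Z$.

For two orbits $(u,w)$ and $(\tilde u,\tilde w)$ leaving $\bar z$,
\[
u\,\frac{\dd(w-\tilde w)}{\dd r}=V(r,w)-V(r,\tilde w)+(\tilde u-u)\frac{\dd\tilde w}{\dd r}.
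\]
So $|w-\tilde w|$ decreases wherever it exceeds $C|u-\tilde u|$, and
\[
\sup_{(0,r]}|w-\tilde w|\le C\sup_{(0,r]}|u-\tilde u|\le Cr\sup_{(0,r]}|w-\tilde w|.
\]
Taking $r$ small, we see that the two orbits coincide up to the symmetry $x\mapsto-x$.

\emph{Small heteroclinic orbits.} Consider an orbit from $z^-$ to $z^+$ that is contained in a small neighborhood of the diagonal state $\bar z$. We know that $D(z^-)\le0$. The slope starts at $w_+(z^-)$ and stays trapped near $w_+(\bar z)$, so it tends to $w_+(z^+)$. As $x\to0$, this forces $D(z^+)\ge0$. But $D$ has a constant nonzero sign at the points near $\bar z$ with $|z|<|\bar z|$. So $|z^-|$ and $|z^+|$ cannot both be smaller than $|\bar z|$.

\emph{Conclusion.} Along an avalanche, the condition in (A2) requires $D(z_s)=0$ and $x_s=0$. This happens for at most two values of $s$, so $\{s:x_s=0\}$ is a closed null set. Let $s_0<\bar s$ belong to it. If its points accumulated at $s_0$ from the right, there would be arbitrarily small heteroclinic orbits near $z_{s_0}$ with both ends in $\{|z|<|z_{s_0}|\}$. We have excluded this, whether or not $z_{s_0}$ is stable. Hence the avalanche continues from $s_0$ along an orbit leaving $z_{s_0}$. That orbit is unique up to sign, and does not exist if $z_{s_0}\in\mathcal Z$. Where $x_s\neq0$, the continuation is unique by (A1). Thus two avalanches that agree up to some $s_0$ agree slightly beyond it, and both claims follow by continuity.
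\end{IEEEproof}

In the exchange model of \cite{CAG} one has $g=0$, and the populations do not move. The next two examples show what anisotropy can do.

\emph{A delayed avalanche.} Take $L=\sigma_z$, $H=-2\sigma_z$, $\rho_0=P_1$ and
\[
A=\tfrac52(\sigma_x\otimes\sigma_x-\sigma_y\otimes\sigma_y)+5\,\sigma_z\otimes\sigma_z .
\]
Then $D(z)=5(3z-2)(5z-2)$. The initial state $z=1$ is stable, and the MF Belavkin equation stays there forever. The $N$-particle system drifts instead to $z_*=2/3$, which it reaches at
\[
T_*=\int_{2/3}^1\frac{(3z-2)(5z-2)}{20z}\,\dd z=\frac15\log\frac32-\frac7{120}.
\]
There \eqref{eq:LB2} breaks down, and $z$ jumps to $\mathfrak a(2/3)\le2/5$. The fraction of qubits in the first level thus drops by at least $2/15$ within a time $o(N)$ around $NT_*$.

\emph{A cascade.} Take $h=J_3=0$ and $J_1=-J_2=g/2$ with $g>\Gamma$, and put $z_c:=\Gamma/g$. Then $\mathcal Z=[-z_c,z_c]$. The orbit leaving $\bar z>z_c$ lies in the plane $x_2=-x_1$ and conserves $|x|^2+(z-z_c)^2$, so it ends at $2z_c-\bar z$. Likewise, a point $\bar z<-z_c$ is reflected about $-z_c$. The avalanche repeats these reflections until it lands in $\mathcal Z$, which gives
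\[
\mathfrak a(z)=\frac{2z_c}\pi\arcsin\Big(\sin\frac{\pi z}{2z_c}\Big).
\]
As $g/\Gamma$ grows, a single avalanche can therefore consist of arbitrarily many heteroclinic orbits.

\subsection{Three-level particles: a random limit}

\begin{theorem}[random limit]\label{thm:random}
For $d=3$ there are a model satisfying (ND) and an unstable diagonal pure state $\rho_0$ with the following property. If $\rr^N_0=\rho_0^{\otimes N}$, then for every limit $\pp$, the variable $\pp_0$ takes two distinct stable values, each with probability $1/2$.
\end{theorem}

\begin{IEEEproof}
In the basis $e_+,e_0,e_-$, take $L=\operatorname{diag}(1,0,-1)$, $H=0$ and $\rho_0=P_0$. We compute in the basis $e_0$, $e_1:=(e_+-e_-)/\sqrt2$, $e_2:=(e_++e_-)/\sqrt2$. With $g=3/4$ and $\eps$ small, set
\[
V=E_{01}+E_{10},\qquad V'=\iu g(E_{10}-E_{01})+\iu\eps(E_{21}-E_{12}),\qquad A=\tfrac12(V\otimes V'+V'\otimes V).
\]
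Both $V$ and $V'$ have zero diagonal in the measurement basis, so (ND) holds. The exchange of $e_+$ and $e_-$ fixes $A$ and $\rho_0$ and changes the sign of $L$. This sign is absorbed by $W^j\mapsto-W^j$. Hence the law of $\pp$ is invariant under the exchange.

Real matrices form an invariant set of \eqref{eq:MF}. On this set put $v=m_{10}$, $\theta=1-m_{00}$ and $\delta=m_{11}-m_{22}$, and note that $p_+-p_-=2m_{21}$. The equations are
\begin{gather*}
v'=\Big(\tfrac14-\tfrac g2(3\theta+\delta)-\eps m_{20}\Big)v,\qquad\theta'=2gv^2,\qquad\delta'=2gv^2-4\eps vm_{21}-2\delta,\\
m_{21}'=\eps v\delta+gvm_{20},\qquad m_{20}'=\eps v^2-gvm_{21}-\tfrac12m_{20}.
\end{gather*}

\emph{The case $\eps=0$.} When $p_+=p_-$, the eigenvalues of $M(p)$ are $-\frac12\pm g(p_0-p_+)$, together with $-\frac12$ and $-2$, each twice. So $M(P_0)$ has the simple eigenvalue $1/4$, and its other eigenvalues are negative. On the branch $v>0$ of the unstable manifold of $P_0$, we have $m_{20}=m_{21}=0$ and $0<\delta\le\theta$. Integrating $\dd(v^2)/\dd\theta=\frac13-\frac12(3\theta+\delta)$ gives
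\[
\theta/3-\theta^2\le v^2\le\theta/3-3\theta^2/4\le1/27 .
\]
Thus $gv<1/4$, and the orbit converges to a diagonal state with $\theta\in[1/3,4/9]$. There $p_0-p_+\in[1/3,1/2]$, so this state is stable.

\emph{Small $\eps$.} Near $P_0$, the diagonal matrices form a normally hyperbolic manifold of equilibria. We use the following facts from invariant manifold theory \cite{fenichel}. A small neighborhood of $P_0$ contains no heteroclinic orbit. The only orbits leaving $P_0$ are the two branches of its one-dimensional strong unstable manifold, which depends smoothly on $\eps$.

These branches are real, and the exchange of $e_\pm$ maps one to the other. They end at stable states $p^{(1)}$ and $p^{(2)}$. The construction of $\pi$ shows that their convergence as $t\to\infty$ may be differentiated in $\eps$. Motions of type (A2) are impossible near $P_0$ and near stable states, and no orbit leaves a stable state. Hence a nontrivial avalanche from $P_0$ to a diagonal state is one of the two branches. By Theorem \ref{thm:main}(i), $\pp_0$ is a limit of stable states, so $\pp_0\ne P_0$. By (iii), $\pp_0\in\{p^{(1)},p^{(2)}\}$. In view of the symmetry, it remains to show that $p^{(1)}\ne p^{(2)}$.

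On the branch $v>0$, let $\phi=\partial_\eps m_{21}$ and $\psi=\partial_\eps(m_{21}+m_{20})$ at $\eps=0$. Both vanish at $t=-\infty$, and
\[
\phi'=v\delta-gv\phi+gv\psi,\qquad\psi'=v\delta+v^2+(\tfrac12-2gv)\phi-(\tfrac12-gv)\psi .
\]
The sources and the off-diagonal coefficients are positive. The homogeneous system has a bounded propagator, since it does not increase $\phi^2+(\psi-\phi)^2$. Duhamel's formula from $-\infty$ therefore gives $\phi,\psi\ge0$. Then $\phi'\ge v\delta-gv\phi$. As $v$ decays exponentially at both ends, $\phi(+\infty)>0$.

At the end of this branch, $p_+-p_-=2\eps\phi(+\infty)+O(\eps^2)$, which is nonzero for small $\eps>0$. It has the opposite sign at the end of the other branch.
\end{IEEEproof}

\section{Conclusions}
Under (ND), the $N$-particle Belavkin equation has a kinetic description for all times, and linear stability at almost every time is a consequence of the dynamics. The LB equation has to be supplemented by avalanches. For identically prepared qubits, the two together determine the limit. With three levels, the limit can be random.

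Several questions remain open. For $d\ge3$ we have not proved that the limiting law is unique, nor excluded a singular continuous motion along the boundary of the stable set. The randomness in Theorem \ref{thm:random} is created at time zero, and it would be interesting to obtain it after a delay, from a stable initial state. Our argument shows only that an avalanche lasts a time $o(N)$. Finding its true duration would indicate how fast a feedback control must react in order to prevent it.

\end{document}
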